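\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newenvironment{pf}{\par\noindent{\bf Proof:} }{\hfill$\blacksquare$\par\medskip}
\newcommand{\cX}{\mathcal X}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}

\title{Aggregation of a fixed dictionary of densities:\\
the minimax Kullback--Leibler remainder has the Chernoff exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rate $\log M/n$ is known to be optimal for model selection aggregation of
$M$ densities in expected Kullback--Leibler loss. The lower bound uses a
dictionary that changes with the sample size $n$. We show that for every fixed
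dictionary of $M\ge2$ distinct densities the minimax remainder is exponentially
small, even though the supremum is taken over all underlying densities. Its
exact exponent is the smallest Chernoff information between two elements of the
dictionary. No boundedness or support condition is needed. We also determine how
long the classical lower bound can last. For fixed $0<c<1$ and $M\to\infty$, one
dictionary can keep the remainder above $c\log M/(n+1)$ for all $n$ up to
$\exp(M^{1-c+o(1)})$, and no further.
\end{abstract}

\section{Introduction}

Consider a measurable space $\cX$ with a $\sigma$-finite measure $\nu$, and
independent observations $X_1,\ldots,X_n$ with an unknown density $f$. A
dictionary $\cD=\{f_1,\ldots,f_M\}$ of known densities is given. In model
selection aggregation one looks for an estimator whose risk exceeds the loss of
the best $f_j$ by as little as possible, without assuming that $f$ belongs to
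$\cD$. Our loss is the Kullback--Leibler (KL) divergence $K$.

The progressive mixture $\tilde f_n$ of \citet{yang} and \citet{catoni}, which
goes back to \citet{barron}, satisfies
\begin{equation}\label{yang}
\E_fK(f|\tilde f_n)\le\min_jK(f|f_j)+\frac{\log M}{n+1}
\end{equation}
for every $f$ and every dictionary. \citet{lecue} proved a lower bound of the
same order. Optimal deviation bounds for arbitrary dictionaries, when $f\in\cD$,
were recently obtained by \citet{compton}.

Lecu\'e's definition of an optimal rate, adapted from \citet{tsybakov}, asks for
functions $f_1,\ldots,f_M$ for which the lower bound holds \emph{at every $n$}.
His proof provides, for each $n$, a dictionary whose elements are at distance of
order $\sqrt{\log M/n}$ from one another. This establishes optimality in the
usual worst-case sense. It leaves open whether one dictionary can serve for all
$n$. There is reason to expect so: the density $f$ is still allowed to depend on
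$n$, and it can be placed where two elements of the dictionary are almost tied.

The purpose of this paper is to show that no such dictionary exists, and to find
what replaces the lower bound. For every fixed dictionary the minimax remainder
decays exponentially. The exponent is the smallest pairwise Chernoff
information, which is also the best error exponent for testing the $M$ simple
hypotheses $f=f_j$ \citep{chernoff,leang}. Thus arbitrary misspecification costs
nothing in the exponent. We then show that a single dictionary can be hard for a
very long time, and we determine for how long.

The closest earlier results are of two kinds. Exponential rates for finite
classes appear in the theory of universal learning \citep{bousquet}, and
\citet{hogsgaard} show that in regression $Q$-aggregation has such rates while
being minimax optimal. There the distribution is fixed as $n$ grows, and the
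constants may depend on it. Our bounds are uniform in $f$. Next, the minimax
regret of a given class under misspecification was studied by \citet{feder} for
the cumulative logarithmic loss, and by \citet{vituri} for the risk considered
here. The latter compare it with a well-specified risk up to an additive $o(1)$
term, which does not determine an exponential rate. To our knowledge, even the
uniform exponential decay is new. Our estimators leave the linear span of the
dictionary, and we show that this is necessary in general. The benefit of
leaving the model under misspecification is known in other problems, see
\citet{mourtada}.

Section~\ref{main} contains the definition of the remainder and the main
results. The lower bounds are proved in Section~\ref{lower}. The estimators are
constructed and analysed in Section~\ref{upper}.

\section{Main definition and main results}\label{main}

For densities $f$ and $g$, let $K(f|g)=\int f\log(f/g)\,d\nu\in[0,\infty]$ and
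$H(f,g)=\|\sqrt f-\sqrt g\|_2$. We use the standard inequalities $H^2\le K$ and
$H^2(f^{\otimes l},g^{\otimes l})\le lH^2(f,g)$. A \emph{dictionary} is a set of
$M\ge2$ densities, no two of which agree almost everywhere. Its
\emph{Chernoff information} is
$$
C(\cD)=\min_{i\ne j}C(f_i,f_j)\in(0,\infty],\qquad
C(f,g)=-\log\inf_{0<s<1}\int f^sg^{1-s}d\nu .
$$
Estimators take their values in the set of densities. Throughout, $n\ge1$ and
$N=n+1$.

\begin{defn}
The {\bf minimax remainder} of the dictionary $\cD$ is
$$
R_n(\cD)=\inf_{\hat f_n}\sup_f\Big[\E_fK(f|\hat f_n)-\min_jK(f|f_j)\Big],
$$
where the supremum is over all densities $f$ for which the minimum is finite.
Its well-specified version is
$r_n(\cD)=\inf_{\hat f_n}\max_j\E_{f_j}K(f_j|\hat f_n)$.
\end{defn}

\citet{lecue} works with the class $\cF(A)$ of densities on $\R^d$ bounded by
$A>1$. If $\cD\subset\cF(A)$, the remainder with the supremum restricted to
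$\cF(A)$ lies between $r_n(\cD)$ and $R_n(\cD)$. We bound $r_n$ from below and
$R_n$ from above, so both main theorems apply to that setting too. The first one
follows from Theorems~\ref{lowexp} and~\ref{upexp}.

\begin{theo}\label{thexp}
For every dictionary $\cD$ on any $\sigma$-finite measure space,
$$
\lim_{n\to\infty}-\frac1n\log R_n(\cD)
=\lim_{n\to\infty}-\frac1n\log r_n(\cD)=C(\cD).
$$
\end{theo}

Consequently, if Definition~1 of \citet{lecue} is read literally, with one
dictionary for all $n$, then \emph{no} sequence is an optimal rate for the KL
loss on $\cF(A)$. Indeed, its condition (i) and Theorem~3 of that paper force
the rate to be at least of order $1/n$. Its condition (ii) and our
Theorem~\ref{thexp} force the rate to be exponentially small. The lower bounds
proved there, in which the dictionary depends on $n$, are not affected.

The next theorem says how much of the literal statement can be recovered. For
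$0<c<1$, let $n^*(M,c)$ be the supremum of the integers $n_1$ for which some
dictionary of size $M$, on some space, satisfies
$$
R_n(\cD)\ge c\,\frac{\log M}{n+1}\qquad\text{for all }1\le n\le n_1 .
$$

\begin{theo}\label{thhor}
There is an absolute constant $c_0$ such that, for every $0<c<1$ and all $M$
large enough in terms of $c$,
$$
\frac{M^{1-c}}{100\log^2M}\le\log n^*(M,c)\le c_0M^{1-c}\log\log M .
$$
Moreover, the supremum of $\sum_{n\ge1}R_n(\cD)$ over dictionaries of size $M$
is of exact order $M$ as $M\to\infty$. Both lower bounds hold with $r_n$ in
place of $R_n$ and with densities on $\R^d$ bounded by $1$.
\end{theo}

The bounds on $n^*$ follow from Theorem~\ref{lowhor} and Corollary~\ref{count}
with $t=c\log M$. The statement on the sum follows from the same results with
$t=2$. We do not close the logarithmic gap between the two bounds on
$\log n^*$.

\section{Lower bounds}\label{lower}

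The lower bound in Theorem~\ref{thexp} is the classical half. We use Chernoff's
theorem (\citealp{chernoff}; see also \citealp{nussbaum}): for any two densities,
$-n^{-1}\log\int\min(f^{\otimes n},g^{\otimes n})\to C(f,g)$.

\begin{theo}\label{lowexp}
For every dictionary, $\limsup_n-n^{-1}\log r_n(\cD)\le C(\cD)$.
\end{theo}

\begin{pf}
For $i\neq j$ and every density $g$, we have
$K(f_i|g)+K(f_j|g)\ge H^2(f_i,f_j)/2$. Averaging the risks at $f_i$ and $f_j$
gives
$$
r_n(\cD)\ge\frac14H^2(f_i,f_j)\int\min(f_i^{\otimes n},f_j^{\otimes n}).
$$
Apply Chernoff's theorem to a pair attaining $C(\cD)$.
\end{pf}

To reach every $c<1$ in Theorem~\ref{thhor}, we need a family that is hard at
one sample size and has not many more than $e^{Nr_n}$ elements. We use a
construction of random coding type, in which each observation rules out a
fraction of the wrong candidates.

\begin{lem}\label{block}
Let $n\ge1$, $t>0$, and let $m\ge(t+1)e^{t+1}$ be an integer. There is a
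dictionary of $m$ compactly supported densities on $\R^d$, bounded by $1$, with
$r_n\ge t/N$.
\end{lem}

\begin{pf}
Identify the points of $\{0,1\}^m$ with disjoint unit cubes, so that probability
vectors become densities bounded by $1$. Put $a=(t+1)/N$. Let $\mu$ be the law of
$m$ independent Bernoulli variables with mean $e^{-a}$, and set
$g_j(x)=e^ax_j\mu(x)$. Then $K(g_j|\mu)=a$.

Draw $J$ uniformly and sample from $g_J$. The posterior is uniform on the
coordinates that equal $1$ in all $n$ observations. Their number $V$ is one plus
a binomial variable with parameters $m-1$ and $e^{-na}$, so
$\E[1/V]\le e^{na}/m$. The Bayes estimator is the posterior mean $\bar g$ of
$g_J$, and its Bayes risk is $a-\E K(\bar g|\mu)$. Under $\mu$, the ratio
$\bar g/\mu$ is an average of $V$ independent variables with mean $1$ and
variance $e^a-1$. Bounding $K$ by the $\chi^2$-divergence gives
$K(\bar g|\mu)\le(e^a-1)/V\le ae^a/V$. Hence
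$$
r_n\ge a\Big(1-\frac{e^{Na}}m\Big)\ge a\Big(1-\frac1{t+1}\Big)=\frac tN .
$$
\end{pf}

\begin{theo}\label{lowhor}
Let $t\ge2$ and $M\ge32te^t$. There is a dictionary $\cD$ of $M$ densities on
$\R^d$, bounded by $1$, such that
$$
r_n(\cD)\ge\frac t{n+1}\qquad\text{for all }
1\le n\le\exp\Big(\frac{Me^{-t}}{100t^2}\Big).
$$
\end{theo}

\begin{pf}
Let $m=\lceil(t+2)e^{t+2}\rceil\le16te^t$ and $I=\lfloor M/m\rfloor\ge2$. Define
$N_1=2$ and $N_{i+1}=\lfloor(1+1/t)(N_i+1)\rfloor$. For each $i\le I$,
Lemma~\ref{block} gives $m$ densities with $r_{N_i-1}\ge(t+1)/N_i$. Let $\cD$ be
the union of these families, completed to size $M$ by arbitrary densities
bounded by $1$.

The quantity $r_n$ is nonincreasing in $n$ and nondecreasing in the dictionary.
Thus $r_1(\cD)\ge t/2$, and for $i<I$ and $N_i<N\le N_{i+1}$,
$$
r_{N-1}(\cD)\ge\frac{t+1}{N_{i+1}}\ge\frac t{N_i+1}\ge\frac tN .
$$
Finally, $N_{i+1}\ge(1+1/t)N_i$ and $I-1\ge M/(3m)$. Therefore
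$N_I-1\ge(1+1/t)^{I-1}\ge\exp(M/(6mt))$, which covers the stated range.
\end{pf}

If the aggregate must be a linear combination of the $f_j$, as the progressive
mixture is, then one dictionary does suffice for all $n$.

\begin{theo}\label{span}
Let $t>0$ and $M\ge(t+1)e^{t+1}$. There is a dictionary of $M$ densities on
$\R^d$, bounded by $1$, with the following property. For every $n\ge1$ and every
estimator $\hat f_n$ with values in its linear span, some density $f\le1$
satisfies $\min_jK(f|f_j)<\infty$ and
$$
\E_fK(f|\hat f_n)-\min_jK(f|f_j)\ge\frac t{n+1}.
$$
\end{theo}

\begin{pf}
For each $n$, take $g_1^{(n)},\ldots,g_M^{(n)}$ from Lemma~\ref{block},
translated so that different values of $n$ use disjoint sets. Put
$f_j=\sum_{n\ge1}2^{-n}g_j^{(n)}$. If $\hat f_n=\sum_i\hat w_if_i$ is a density,
then so is $\hat g=\sum_i\hat w_ig_i^{(n)}$. Moreover,
$K(g_j^{(n)}|f_j)=n\log2$ and
$K(g_j^{(n)}|\hat f_n)=n\log2+K(g_j^{(n)}|\hat g)$. By Lemma~\ref{block}, one of
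the choices $f=g_j^{(n)}$ gives the result.
\end{pf}

\section{Upper bounds}\label{upper}

In the proofs, $X_N$ denotes an additional independent observation from $f$. It
is not used by the estimators.

\subsection{An aggregate attaining the Chernoff exponent}

If $f$ is close to $f_i$ but different from it, a test may reject $f_i$ with
probability much larger than $e^{-nC(\cD)}$. We compensate for these errors by
moving the estimator slightly from $f_i$ towards the empirical distribution on a
finite partition. The move gains on samples that are exponentially more likely
than a rejection.

\begin{theo}\label{upexp}
Let $0<2\delta<\alpha<C(\cD)$. There are integers $S$ and $n_0$, depending only
on $\cD,\alpha,\delta$, and estimators $\hat f_n$ such that, for all $n\ge n_0$
and all densities $f$,
$$
\E_fK(f|\hat f_n)\le\min_jK(f|f_j)+(1+\delta)N^Se^{-n(\alpha-2\delta)} .
$$
\end{theo}

\begin{pf}
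\emph{Step 1: a finite partition.}
For each pair $i\ne j$, choose $s\in(0,1)$ with
$\int f_i^sf_j^{1-s}<e^{-\alpha}$. This integral is the infimum of the
corresponding sums over finite measurable partitions, and the sums do not
increase under refinement \citep[Theorems 1 and 2]{vanerven}. Hence there is one
partition, with cells $y=1,\ldots,S$, such that the cell probabilities $q_j(y)$
under $f_j$ satisfy $\sum_yq_i(y)^sq_j(y)^{1-s}<e^{-\alpha}$ for each pair and
its exponent $s$. After merging cells, we may assume that $\max_jq_j(y)>0$ for
every $y$.

For a probability vector $P$ on the cells, put $\kappa_j(P)=K(P|q_j)$. The
function $\kappa_j$ is uniformly continuous on the compact face
$\{P\ll q_j\}$, and infinite elsewhere. By Jensen's inequality,
$s\kappa_i(P)+(1-s)\kappa_j(P)>\alpha$. So the compact sets
$$
B_j=\{P:\kappa_j(P)\le\alpha\}
$$
are pairwise disjoint.

\medskip\noindent\emph{Step 2: the estimator.}
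Let $1/\beta$ be the smallest positive value among the $q_j(y)$, and let
$\eta_0=\min\{1/2,\delta/(2\beta^2)\}$. For $P\in B_j$ define
$$
\tau(P)=\alpha-\kappa_j(P),\qquad\theta(P)=e^{-n\tau(P)},\qquad
\eta(P)=\eta_0e^{-n(\tau(P)-\delta)_+},
$$
and define a prior on the dictionary by
$\pi_i(P)=(1-\theta(P))\1_{\{i=j\}}+\theta(P)/M$. If $P$ lies in no $B_j$, let
$\pi(P)$ be uniform.

Let $Y_t$ be the cell of $X_t$, and let $Q$ be the empirical distribution of
$Y_1,\ldots,Y_n$. With $\theta=\theta(Q)$ and $\eta=\eta(Q)$, estimate the cell
probabilities by
$$
\hat q(y)=
\begin{cases}
\big(1-\frac\theta N\big)\big[(1-\eta)q_j(y)+\eta Q(y)\big]+\frac\theta{NS}
 &\text{if }Q\in B_j,\\[4pt]
\frac{nQ(y)+1}{n+S}&\text{if }Q\text{ lies in no }B_j .
\end{cases}
$$
Write $f_j(\cdot|y)$ for the conditional density on the cell $y$. If $q_j(y)=0$,
use any fixed density on that cell. Let $Q^y$ be the empirical distribution of
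$Y_1,\ldots,Y_n,y$. For $0\le k\le n$ and $x$ in the cell $y$, set
$$
\hat g_k(x|y)=
\frac{\sum_j\pi_j(Q^y)f_j(x|y)\prod_{t\le k}f_j(X_t|Y_t)}
     {\sum_j\pi_j(Q^y)\prod_{t\le k}f_j(X_t|Y_t)},\qquad
\hat f_n(x)=\frac{\hat q(y)}N\sum_{k=0}^n\hat g_k(x|y).
$$
If a denominator vanishes, take $\hat g_k=f_1(\cdot|y)$. Each
$\hat g_k(\cdot|y)$ is a density on its cell, so $\hat f_n$ is a density.

\medskip\noindent\emph{Step 3: reduction to the cells.}
Fix $i$ and $f$ with $K(f|f_i)<\infty$. Let $F\ll q_i$ be the law of $Y_1$, and
let $Q'=Q^{Y_N}$. Exchanging $X_{k+1}$ and $X_N$ changes neither $Q'$ nor
$X_1,\ldots,X_k$. After this exchange in the $k$th term, the sum below
telescopes as in the proof of (\ref{yang}):
$$
\sum_{k=0}^n\E\log\frac{f_i(X_N|Y_N)}{\hat g_k(X_N|Y_N)}
=\E\log\frac{\prod_{t\le N}f_i(X_t|Y_t)}
            {\sum_j\pi_j(Q')\prod_{t\le N}f_j(X_t|Y_t)}
\le\E\log\frac1{\pi_i(Q')} .
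$$
Every term has an integrable negative part because $K(f|f_i)<\infty$. By
convexity of $-\log$,
\begin{equation}\label{reduce}
\E_fK(f|\hat f_n)-K(f|f_i)\le\E W-\kappa_i(F),\qquad
W=K(F|\hat q)+\frac1N\log\frac1{\pi_i(Q')} .
\end{equation}
The definitions give $0\le W\le c_1n$, with $c_1$ depending only on
$\alpha,S,M$. It remains to bound $\E W-\kappa_i(F)$ uniformly over $F\ll q_i$.

\medskip\noindent\emph{Step 4: the case $\kappa_i(F)\le\alpha-\delta/2$.}
In this step, ``$n$ large'' and $o(1)$ are uniform in $F$. Call a possible value
of $Q$ a type. There are at most $N^S$ types, and each type $P$ satisfies
\citep[Section 11.1]{cover}
\begin{equation}\label{types}
N^{-S}e^{-nK(P|F)}\le\P(Q=P)\le e^{-nK(P|F)} .
\end{equation}
Almost surely $Q,Q'\ll F\ll q_i$, and $\|Q-Q'\|_1\le2/N$. Thus
$|\kappa_i(Q)-\kappa_i(Q')|\le\delta/8$ for $n$ large. On the event
$\Gamma=\{\kappa_i(Q)\le\alpha-\delta/4\}$, both $Q$ and $Q'$ lie in $B_i$, and
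$(\tau(Q)-\delta)_+\le\tau(Q)-\delta/4$. Hence
\begin{equation}\label{floor}
\max\{\theta(Q),\theta(Q')\}\le e^{-n\delta/8}\,\eta/\eta_0
\qquad\text{on }\Gamma .
\end{equation}

The gain from moving towards $Q$ is governed by
$$
\xi=\sum_{y:\,q_i(y)>0}\frac{F(y)Q(y)}{q_i(y)}-1 .
$$
Clearly $\xi\ge-1$. Since $u-1\ge\log u$, we also have
\begin{equation}\label{key}
\xi\ge\ell:=\sum_yQ(y)\log\frac{F(y)}{q_i(y)}=\kappa_i(Q)-K(Q|F).
\end{equation}
Apply $-\log(1+u)\le-u+u^2$, valid for $u\ge-1/2$, to $u=\eta(Q(y)/q_i(y)-1)$.
On $\Gamma$ this gives
$$
K(F|\hat q)-\kappa_i(F)\le\theta(Q)-\eta\xi+\eta^2\beta^2 .
$$
On the same event, $\log(1/\pi_i(Q'))\le\theta(Q')\log M$ by convexity. Using
(\ref{floor}), the bound $\eta\beta^2\le\delta/2$, and then (\ref{key}), we
obtain on $\Gamma$, for $n$ large,
$$
W-\kappa_i(F)\le\eta\Big(\frac{3\delta}4-\xi\Big)
\le-\frac\delta4\eta+(1+\delta)\eta\1_{\{\ell<\delta\}} .
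$$
For a type $P\in B_i$ we have $\eta(P)\le e^{n(\delta-\alpha+\kappa_i(P))}$. By
(\ref{types}), each type with $\ell<\delta$ therefore contributes at most
$e^{-n(\alpha-2\delta)}$ to $\E[\eta\1_\Gamma]$. It follows that
\begin{equation}\label{near}
\E W-\kappa_i(F)\le-\frac\delta4\E[\eta\1_\Gamma]+c_1n\P(\Gamma^c)
+(1+\delta)N^Se^{-n(\alpha-2\delta)} .
\end{equation}

We show that the first term absorbs the second. Let $P\ll F$ be a type with
$\kappa_i(P)>\alpha-\delta/4$. Choose $P_1=(1-u)F+uP$, with $0\le u<1$, such that
$\kappa_i(P_1)=\alpha-\delta/2$. By uniform continuity,
$\|P-P_1\|_1\ge\varepsilon$ for some $\varepsilon>0$ independent of $F,P,n$.
Convexity and Pinsker's inequality give
$$
K(P|F)-K(P_1|F)\ge(1-u)K(P|F)\ge\tfrac12(1-u)\|P-F\|_1^2\ge\varepsilon^2/2 .
$$
Let $y_0$ maximize $F$. Round every other coordinate of $P_1$ down to a multiple
of $1/n$, and put the remaining mass at $y_0$. This gives a type $P_2\ll F$ with
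$\|P_2-P_1\|_1\le2S/n$. Since $F(y_0)\ge1/S$, the rounding increases
$\sum_yP_1(y)\log(1/F(y))$ by at most $(S\log S)/n$. The entropy is uniformly
continuous, so
$$
K(P_2|F)\le K(P_1|F)+o(1),\qquad\kappa_i(P_2)=\alpha-\delta/2+o(1).
$$
For $n$ large, $\{Q=P_2\}\subset\Gamma$ and $\eta(P_2)=\eta_0$. Also,
(\ref{types}) gives $\P(Q=P)\le N^Se^{-n\varepsilon^2/4}\P(Q=P_2)$. Summing over
$P$ yields
$$
\P(\Gamma^c)\le\eta_0^{-1}N^{2S}e^{-n\varepsilon^2/4}\,\E[\eta\1_\Gamma].
$$
So for $n$ large, the first two terms on the right of (\ref{near}) have a
nonpositive sum. This proves the required bound in this case.

\medskip\noindent\emph{Step 5: the case $\kappa_i(F)\ge\alpha-\delta/2$.}
We claim that $\E W\le\kappa_i(F)$ for $n$ large, uniformly over these $F$. They
form a compact subset of $\{F\ll q_i\}$ on which $\kappa_i$ is continuous. It is
therefore enough to take laws $F_n\to F$ in this set, along any sequence of
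sample sizes tending to infinity, and to prove that
\begin{equation}\label{far}
\limsup\E_{F_n}W<\kappa_i(F).
\end{equation}
Let $\Omega_n=\{\|Q-F_n\|_1\le n^{-1/4}\}$. By Hoeffding's inequality and
$W\le c_1n$, its complement contributes $o(1)$ to $\E W$. On $\Omega_n$, both $Q$
and $Q'$ converge uniformly to $F$.

The event that $Q$ lies in no $B_j$ contributes $o(1)$ to $\E K(F_n|\hat q)$.
Indeed, by Jensen's inequality and $\E[1/(nQ(y)+1)]\le1/(NF_n(y))$, the whole
risk of the estimator $(nQ+1)/(n+S)$ is at most $\log((n+S)/N)$. The event that
$Q'$ lies in no $B_j$ contributes at most $(\log M)/N$ to the expectation of the
second term of $W$. If $F$ lies in no $B_j$, we conclude that $\E W\to0$, and
(\ref{far}) holds.

Suppose now that $F\in B_j$. For $n$ large, neither $Q$ nor $Q'$ lies in any of
the other sets on $\Omega_n$. Put $\lambda_n=nF_n\{y:q_j(y)=0\}$. Each of the
events $\{Q\in B_j\}$ and $\{Q'\in B_j\}$ has probability at most
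$e^{-\lambda_n}$, since it requires that none of these cells be observed. On
$\Omega_n\cap\{Q\in B_j\}$, treat separately the cells with $q_j(y)>0$, where
$\hat q(y)\ge1/(4\beta)$, and the other cells, where
$\hat q(y)\ge e^{-n\alpha}/(NS)$. We obtain
\begin{align*}
K(F_n|\hat q)
&\le K\big(F\,|\,(1-\eta)q_j+\eta F\big)+o(1)
 +\lambda_n\Big(\alpha+\frac{\log(NS)}n\Big)\\
&\le(1-\eta)\kappa_j(F)+o(1)+\lambda_n(\alpha+o(1)).
\end{align*}

If $j=i$, then $\lambda_n=0$. For $n$ large, $\eta=\eta_0$ on
$\Omega_n\cap\{Q\in B_i\}$, and $\pi_i(Q')\ge1/M$ on $\Omega_n$. Thus
$\E W\le(1-\eta_0)\kappa_i(F)+o(1)$, which gives (\ref{far}).

If $j\ne i$, then $\kappa_i(F)>\alpha$. On $\Omega_n\cap\{Q'\in B_j\}$, the second
term of $W$ is at most $\alpha-\kappa_j(F)+o(1)$. Hence
$$
\E W\le e^{-\lambda_n}\big(\kappa_j(F)+\alpha\lambda_n\big)
+e^{-\lambda_n}\big(\alpha-\kappa_j(F)\big)+o(1)
=\alpha(1+\lambda_n)e^{-\lambda_n}+o(1)\le\alpha+o(1),
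$$
and (\ref{far}) holds again. There are finitely many indices $i$, so
(\ref{reduce}) and Steps 4 and 5 prove the theorem.
\end{pf}

\subsection{A bound at every sample size}

Theorem~\ref{upexp} gives no control of $n_0$, so Theorem~\ref{thhor} needs a
second estimator. It uses the maximum likelihood envelope of \citet{shtarkov}
within groups of close densities. A first subsample selects among the groups;
localization by a first subsample is also used by \citet{compton}. The additional
device here is to \emph{divide} each weight by the same weight evaluated on fresh
data. The two logarithms then cancel in expectation, whatever $f$ is.

\begin{lem}\label{local}
Let $1\le k\le N/2$ be an integer and $l=N-k$. Partition $\{1,\ldots,M\}$ into
nonempty sets $I_1,\ldots,I_m$, and let $s_1,\ldots,s_m>0$. Put
$G_a=\max_{j\in I_a}f_j^{\otimes l}$, and let $g_a$ be the function on $\cX^k$
obtained by integrating out the last $l-k$ variables of $G_a$. Then
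$$
R_n(\cD)\le\frac1l\max_a\log T_a,\qquad
T_a=\sum_{b=1}^m\sqrt{\frac{s_b}{s_a}}\int\sqrt{g_ag_b}\,d\nu^{\otimes k}.
$$
\end{lem}

\begin{pf}
Define $w_a=\sqrt{s_ag_a}/\sum_b\sqrt{s_bg_b}$ on $\cX^k$, with $w_a=1/m$ where
the denominator vanishes. For $z\in\cX^l$, let $z'$ denote its first $k$
coordinates. The function $G_a(z)/w_a(z')$, set to zero where $g_a(z')=0$, has
integral $T_a$. Thus, for each $u\in\cX^k$,
$$
p(z|u)=\sum_a\frac{w_a(u)}{w_a(z')}\,\frac{G_a(z)}{T_a}
$$
is a density in $z$. Factor it into its successive conditional densities
$p_t(z_{t+1}|u,z_1,\ldots,z_t)$, and set
$$
\hat f_n=\frac1l\sum_{t=0}^{l-1}p_t(\cdot|X_1,\ldots,X_{k+t}).
$$
Let $j\in I_a$ with $K(f|f_j)<\infty$. Write $U=(X_1,\ldots,X_k)$ and
$Z=(X_{k+1},\ldots,X_N)$. Convexity and the chain rule give
$$
l\,\E_fK(f|\hat f_n)\le\E\log\frac{f^{\otimes l}(Z)}{p(Z|U)}
\le lK(f|f_j)+\log T_a+\E\log w_a(Z')-\E\log w_a(U).
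$$
The last two expectations are finite. Indeed, $w_a\le1$,
$g_a\ge f_j^{\otimes k}$, and
$\log_+(g_b/f_j^{\otimes k})\le g_b/f^{\otimes k}
+|\log(f^{\otimes k}/f_j^{\otimes k})|$ is integrable under $f^{\otimes k}$.
Since $Z'$ and $U$ have the same law, they cancel.
\end{pf}

With singletons as groups and $s_a=1$, the lemma reads
$$
R_n(\cD)\le\frac1{n+1-k}\max_j\log\sum_{i=1}^M
\Big(\int\sqrt{f_if_j}\,d\nu\Big)^k .
$$
For $k=\lfloor N/2\rfloor$ this is an explicit exponential bound, and for $k=0$
the right side is the remainder in (\ref{yang}). We now choose the groups so that
very close densities are discounted as well.

Number the dictionary by the farthest point rule \citep{gonzalez}. That is, $f_1$
is arbitrary, and $f_j$ maximizes the Hellinger distance to
$\{f_1,\ldots,f_{j-1}\}$. Call this distance $h_j$, and set $h_1=\infty$. Then
$h_2\ge\cdots\ge h_M>0$, and these numbers do not depend on $n$.

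\begin{theo}\label{finite}
For every dictionary, every $n\ge1$ and every integer $1\le k\le N/2$,
$$
R_n(\cD)\le\frac1{N-k}\log\Big(1+800\sum_{j=2}^M
\min\big\{\sqrt N\,h_j,\ e^{-kh_j^2/720}\big\}\Big).
$$
\end{theo}

\begin{pf}
\emph{The groups.}
For $j\ge2$, let $i<j$ be the last index with $h_i\ge2h_j$. Every element of
$\cD$ is within $h_{i+1}<2h_j$ of $\{f_1,\ldots,f_i\}$. So $j$ has a parent
$p(j)<j$ with
$$
h_{p(j)}\ge2h_j,\qquad H(f_j,f_{p(j)})\le2h_j .
$$
Let $m$ be the last index with $h_m\ge N^{-1/2}$. For $a\le m$, let $I_a$ consist
of those $j$ for which $a$ is the first term of $j,p(j),p(p(j)),\ldots$ that is at
most $m$. Summing a geometric series gives $H(f_j,f_a)\le4N^{-1/2}$ for
$j\in I_a$. We apply Lemma~\ref{local} with
$$
s_a=1+4\sqrt N\sum_{j\in I_a\setminus\{a\}}h_j .
$$
Telescoping along the parents gives
$$
G_a\le f_a^{\otimes l}+\sum_{j\in I_a\setminus\{a\}}
\big(f_j^{\otimes l}-f_{p(j)}^{\otimes l}\big)_+ .
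$$
Let $\P_j$ be the law with density $f_j^{\otimes k}$. By
$(u-v)_+\le2\sqrt u\,|\sqrt u-\sqrt v|$ and the Cauchy--Schwarz inequality, every
measurable $\Lambda\subset\cX^k$ satisfies
\begin{equation}\label{mass}
\int_\Lambda g_a\le s_a\max_{j\in I_a}\P_j(\Lambda)^{1/2}.
\end{equation}

\noindent\emph{Two different groups.}
Let $a\ne b$ and $h=H(f_a,f_b)$. We claim that
\begin{equation}\label{overlap}
\int\sqrt{g_ag_b}\le100\sqrt{s_as_b}\,e^{-kh^2/180}.
\end{equation}
If $h<40N^{-1/2}$, this follows from $\int\sqrt{g_ag_b}\le\sqrt{s_as_b}$ and
$kh^2\le800$. Otherwise both groups have radius at most $h/10$, and we use a
robust test between Hellinger balls in the manner of Le Cam and Birg\'e
\citep[see][]{birge}. Put
$\psi=(\sqrt{f_b}-\sqrt{f_a})/(\sqrt{f_b}+\sqrt{f_a})$, with $0/0=0$. Then
$|\psi|\le1$, $\int\psi(f_b-f_a)=h^2$, and $\|\psi\sqrt{f_a}\|_2\le h$. For
$j\in I_a$ it follows that
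$$
\|\psi\sqrt{f_j}\|_2\le1.1h,\qquad
\Big|\int\psi(f_j-f_a)\Big|\le0.1h\,(1.1h+h)\le h^2/4 .
$$
The same bounds hold with $b$ in place of $a$. Let $\Lambda$ be the set where
$k^{-1}\sum_{t\le k}\psi(x_t)>\int\psi f_a+h^2/2$. By Bernstein's inequality,
$\P_j(\Lambda)$ for $j\in I_a$ and $\P_j(\Lambda^c)$ for $j\in I_b$ are at most
$$
\exp\Big(-\frac{k(h^2/4)^2}{2(1.21h^2+h^2/6)}\Big)\le e^{-kh^2/45}.
$$
Apply the Cauchy--Schwarz inequality on $\Lambda$ and on $\Lambda^c$, and then
(\ref{mass}). This gives (\ref{overlap}) with $2$ in place of $100$.

\medskip\noindent\emph{Summation.}
By (\ref{mass}) and (\ref{overlap}),
\begin{equation}\label{Ta}
T_a\le s_a+100\sum_{b\ne a}s_be^{-kH^2(f_a,f_b)/180}
\le1+400\sqrt N\sum_{j>m}h_j+100\sum_{b\ne a}e^{-kH^2(f_a,f_b)/180},
\end{equation}
where $b$ ranges over $\{1,\ldots,m\}$. List the indices $b$ with
$H(f_a,f_b)<h_b/2$ in increasing order. None exceeds $a$, so the list has the
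form $1=b_1<\cdots<b_v=a$. For $t<v$,
$$
H(f_a,f_{b_t})\ge H(f_{b_t},f_{b_{t+1}})-H(f_a,f_{b_{t+1}})\ge h_{b_{t+1}}/2 .
$$
Set $\sigma(b_t)=b_{t+1}$ for $t<v$, and $\sigma(b)=b$ for $b$ outside the list.
Then $\sigma$ is an injection of $\{1,\ldots,m\}\setminus\{a\}$ into
$\{2,\ldots,m\}$, and $H(f_a,f_b)\ge h_{\sigma(b)}/2$. The last sum in (\ref{Ta})
is therefore at most $\sum_{j=2}^me^{-kh_j^2/720}$. For $2\le j\le m$, the minimum
in the statement equals the exponential. For $j>m$, it is at least
$\sqrt Nh_j/2$. The theorem follows.
\end{pf}

In this bound, each density contributes appreciably only over a limited range of
sample sizes. Summing over $n$ gives the upper bounds in Theorem~\ref{thhor}.

\begin{cor}\label{count}
There is an absolute constant $c_2$ such that, for every dictionary of size $M$
and every $t\ge2$,
$$
\sum_{n\ge1}R_n(\cD)\le c_2M,\qquad
\sum_{n\ge1:\ R_n(\cD)\ge t/(n+1)}\frac1{n+1}\le c_2Me^{-t}\log t .
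$$
\end{cor}

\begin{pf}
For $h>0$ and $0<\varepsilon\le1$,
\begin{equation}\label{series}
\sum_{N\ge1}\frac1N\min\big\{\sqrt Nh,\ e^{-\varepsilon Nh^2/720}\big\}
\le2+\Big(1+\log\frac1\varepsilon\Big)+1440 .
\end{equation}
The three terms correspond to $Nh^2\le1$, to $1<Nh^2\le1/\varepsilon$, and to
$Nh^2>1/\varepsilon$. In the last range we use $e^{-x}\le1/x$.

For the first inequality, apply Theorem~\ref{finite} with
$k=\lfloor N/2\rfloor\ge N/3$. Then use $\log(1+x)\le x$ and (\ref{series}) with
$\varepsilon=1/3$.

For the second, (\ref{yang}) shows that the sum is empty unless $Me^{-t}\ge1$.
The terms with $N<t$ contribute at most $\log t$. If $N\ge t$ and
$R_n(\cD)\ge t/N$, take $k=\lfloor N/t\rfloor\ge N/(2t)$. Then
$(N-k)R_n(\cD)\ge t-1$, and Theorem~\ref{finite} gives
$$
\frac{e^t}5\le e^{t-1}-1\le
800\sum_{j=2}^M\min\big\{\sqrt Nh_j,\ e^{-Nh_j^2/(1440t)}\big\}.
$$
Divide by $N$, sum over these $N$, and apply (\ref{series}) with
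$\varepsilon=1/(2t)$.
\end{pf}

\begin{thebibliography}{99}\small

\bibitem[Barron(1987)]{barron}
A.~R. Barron. Are Bayes rules consistent in information? In \emph{Open Problems
in Communication and Computation}, pages 85--91. Springer, 1987.

\bibitem[Birg\'e(2006)]{birge}
L.~Birg\'e. Model selection via testing: an alternative to (penalized) maximum
likelihood estimators. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.},
42:273--325, 2006.

\bibitem[Bousquet et~al.(2021)]{bousquet}
O.~Bousquet, S.~Hanneke, S.~Moran, R.~van Handel and A.~Yehudayoff. A theory of
universal learning. In \emph{STOC}, 2021.

\bibitem[Catoni(2004)]{catoni}
O.~Catoni. \emph{Statistical Learning Theory and Stochastic Optimization}.
Lecture Notes in Mathematics 1851. Springer, 2004.

\bibitem[Chernoff(1952)]{chernoff}
H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based
on the sum of observations. \emph{Ann. Math. Statist.}, 23:493--507, 1952.

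\bibitem[Compton et~al.(2026)]{compton}
S.~Compton, G.~Lugosi, J.~Mourtada, J.~Qian and N.~Zhivotovskiy. Ratio covers of
convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

\bibitem[Cover and Thomas(2006)]{cover}
T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley,
second edition, 2006.

\bibitem[Feder and Polyanskiy(2021)]{feder}
M.~Feder and Y.~Polyanskiy. Sequential prediction under log-loss and
misspecification. In \emph{COLT}, 2021.

\bibitem[Gonzalez(1985)]{gonzalez}
T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance.
\emph{Theoret. Comput. Sci.}, 38:293--306, 1985.

\bibitem[H{\o}gsgaard et~al.(2026)]{hogsgaard}
M.~M. H{\o}gsgaard, P.~Rebeschini and T.~Wegel. Reconciling universal and
uniform learning with $Q$-aggregation. arXiv:2609.05041, 2026.

\bibitem[Leang and Johnson(1997)]{leang}
C.~C. Leang and D.~H. Johnson. On the asymptotics of $M$-hypothesis Bayesian
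detection. \emph{IEEE Trans. Inform. Theory}, 43:280--282, 1997.

\bibitem[Lecu\'e(2006)]{lecue}
G.~Lecu\'e. Lower bounds and aggregation in density estimation.
arXiv:math/0603448, 2006.

\bibitem[Mourtada and Ga\"iffas(2022)]{mourtada}
J.~Mourtada and S.~Ga\"iffas. An improper estimator with optimal excess risk in
misspecified density estimation and logistic regression. \emph{J. Mach. Learn.
Res.}, 23, 2022.

\bibitem[Nussbaum and Szko{\l}a(2009)]{nussbaum}
M.~Nussbaum and A.~Szko{\l}a. The Chernoff lower bound for symmetric quantum
hypothesis testing. \emph{Ann. Statist.}, 37:1040--1057, 2009.

\bibitem[Shtarkov(1987)]{shtarkov}
Yu.~M. Shtarkov. Universal sequential coding of single messages. \emph{Problems
Inform. Transmission}, 23(3), 1987.

\bibitem[Tsybakov(2003)]{tsybakov}
A.~B. Tsybakov. Optimal rates of aggregation. In \emph{COLT}, pages 303--313,
2003.

\bibitem[van Erven and Harremo\"es(2014)]{vanerven}
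T.~van Erven and P.~Harremo\"es. R\'enyi divergence and Kullback--Leibler
divergence. \emph{IEEE Trans. Inform. Theory}, 60:3797--3820, 2014.

\bibitem[Vituri and Feder(2024)]{vituri}
S.~Vituri and M.~Feder. Universal batch learning under the misspecification
setting. arXiv:2405.07252, 2024.

\bibitem[Yang(2000)]{yang}
Y.~Yang. Mixing strategies for density estimation. \emph{Ann. Statist.},
28:75--87, 2000.

\end{thebibliography}
\end{document}
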